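# Bisection and the Lower Bound for Ergodic Rates in Line Search

Claude

*Autonomous unpublished manuscript*

Consider a line search that cuts its uncertainty interval in two at each iteration, at a point determined by the earlier left/right outcomes, and keeps the part containing the target. Pronzato, Wynn and Zhigljavsky showed that the targets approached at an asymptotic rate smaller than $\frac12$ form a set of Lebesgue measure zero. We prove this by making the algorithm race against the bisection of an interval of length $\epsilon$, which covers all such targets at once by intervals of total length at most $\epsilon$. The argument adapts classical ideas of Ville and Kraft, and needs neither the Borel–Cantelli lemma nor the evaluation of a series. It also shows that, for almost every target, the algorithm gains at most a bounded factor over bisection, the factor depending on the target.

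## 1. Cuts and uncertainty intervals

The bisection method halves its uncertainty interval at every iteration, wherever the target lies. An unequal cut does better for some targets and worse for others, and a sequence of such cuts may locate particular targets much faster. We are concerned with how many targets can be favoured in this way.

Let the target $x^*$ lie in a bounded interval $\mathcal R_1$ of length $L_1>0$. At iteration $n$ the current interval is renormalised to $[0,1]$, where the target has position $x_n$, and is cut at a point $c_n\in(0,1)$. The outcome is a right or a left deletion:

$$
\begin{cases}
(\mathrm R):\quad x_{n+1}=\dfrac{x_n}{c_n},\quad r_n=c_n & \text{if } x_n<c_n,\\[2ex]
(\mathrm L):\quad x_{n+1}=\dfrac{x_n-c_n}{1-c_n},\quad r_n=1-c_n & \text{if } x_n\ge c_n .
\end{cases}
\tag{1}
$$

In the original scale, the $N$-th interval has length

$$
L_N(x^*)=L_1r_1\cdots r_{N-1}.
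$$

This is the *optimistic rule* of Pronzato, Wynn and Zhigljavsky (1995, Section 3), where $L_1$ is written $Lr_0$. It arises in minimising a uniextremal function symmetric about $x^*$, since comparing the values at two points reveals on which side of their midpoint $x^*$ lies. When $L_N^{1/N}$ has the same limit for almost all targets, that limit is the *ergodic rate*.

Throughout, $c_n$ may be any function of $n$ and of the previous $n-1$ outcomes. This includes every sequence $\{c_n\}$ fixed in advance, as well as adaptive choices. A word $w$ of $n\ge0$ outcomes then determines the uncertainty interval that remains, which we denote by $K_w$. Writing $\mu$ for the Lebesgue measure, every target whose first $n$ outcomes form $w$ satisfies

$$
x^*\in K_w,\qquad L_{n+1}(x^*)=\mu(K_w).
\tag{2}
$$

No other property of the algorithm will be used.

*Earlier arguments.*

The one theorem stated in Pronzato, Wynn and Zhigljavsky (1995) is (4) below. Their sketch is the simplest earlier proof of it known to us. For fixed $\delta\in(0,\frac12)$ they count the intervals available at iteration $N$, and so bound the measure of $\{L_N<(\frac12-\delta)^N\}$ by $(1-2\delta)^N$. They sum over $N$ and apply the Borel–Cantelli lemma, after which a countable union over $\delta$ gives the result. In coding theory the same scheme gives Barron's lemma, see Barron (1985) and the discussion in Dembo and Kontoyiannis (2000). For an algorithm attaining the rate $\frac12$ on a class of locally smooth functions, see Wynn and Zhigljavsky (1995).

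The proof below borrows two other ideas. Stopping at the first crossing of a threshold goes back to Ville (1939). Representing words by disjoint binary intervals is the usual proof of the inequality of Kraft (1949), see Gács (2021, Lemma 1.6.13). Arguments combining Kraft's and Ville's inequalities are familiar in algorithmic randomness, see for example Huang, Lutz, Lutz and Migunov (2019, Section 5.5). Indeed, (3) below is Ville's inequality for the martingale $2^{-n}L_1/L_{n+1}$ under a uniformly distributed target, so we claim no new probabilistic inequality. Our contribution is a direct covering proof of the line-search theorem, in which none of these results is assumed.

## 2. A race against bisection

*Lower bound for the ergodic rate.*

Give bisection a head start, by letting it begin from an interval of small length $\epsilon$. For which targets can the algorithm ever catch up? They form the set

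$$
E_\epsilon=\left\{x^*\in\mathcal R_1 \;\middle|\; L_{n+1}(x^*)\le \epsilon\,2^{-n}\ \text{ for some } n\ge0\right\}.
$$

THEOREM: Let each $c_n\in(0,1)$ in (1) be fixed in advance or determined by the previous outcomes. Then

$$
\mu(E_\epsilon)\le\epsilon\qquad\text{for every }\epsilon>0.
\tag{3}
$$

Consequently $\inf_N 2^NL_N(x^*)>0$ for almost every $x^*$, and

$$
\mu\left\{x^*\in\mathcal R_1\;\middle|\;\liminf_{N\to\infty}\,(L_N(x^*))^{1/N}<\frac12\right\}=0 .
\tag{4}
$$

*Proof.* Alongside the algorithm, repeatedly bisect the auxiliary interval $[0,\epsilon)$, always deleting on the same side as the algorithm does. After a word $w$ of $n$ outcomes, this leaves a half-open interval $D_w$ of length $\epsilon2^{-n}$. Stop as soon as $\mu(K_w)\le\mu(D_w)$, and let $W$ be the set of words at which some run stops. By (2), the intervals $K_w$, $w\in W$, cover $E_\epsilon$.

Stopping depends only on the word, so no word of $W$ continues another. Two distinct words of $W$ therefore have a first disagreement, at which they keep opposite halves of the same auxiliary interval. Hence the $D_w$, $w\in W$, are disjoint subintervals of $[0,\epsilon)$, and

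$$
\mu(E_\epsilon)\le\sum_{w\in W}\mu(K_w)\le\sum_{w\in W}\mu(D_w)\le\epsilon .
$$

The targets lying in every $E_\epsilon$ thus form a null set. For any other target there is an $\epsilon>0$ such that $L_N>\epsilon2^{1-N}$ for all $N$, and taking $N$-th roots gives (4). □

Compared with the counting proof, this removes the parameter $\delta$, the count at each iteration, the geometric series, the Borel–Cantelli lemma and the final union of null sets. Compared with a deduction from Ville's inequality, there is no martingale property to verify and no stopped expectation to evaluate. The exceptional set in (4) is covered by countably many intervals of total length at most $\epsilon$, which is the definition of a null set.

## 3. More on the bound: other rules and examples

The proof is complete, and this section only describes its reach.

*The ordinary deletion rule.*

The Golden Section, midpoint and window algorithms of Pronzato, Wynn and Zhigljavsky (1995) delete only the part beyond one of the two observation points, so the two possible remaining intervals overlap. The proof never uses disjointness of the $K_w$. For these algorithms the outcomes still determine the uncertainty interval, and it contains the minimiser of any uniextremal objective function. The same cover therefore applies, and it does not depend on the function. Thus for each of these algorithms, with its initialisation and parameters fixed, there is a single null set such that $\inf_N2^NL_N>0$ for every uniextremal function whose minimiser lies outside that set. No symmetry is required.

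*Examples.*

The bound (3) is attained. Take $\mathcal R_1=[0,1]$, $0<\epsilon<1$ and the fixed sequence

$$
c_n=\frac{\epsilon2^{-n}}{1-\epsilon+\epsilon2^{1-n}} .
$$

By induction, $n-1$ successive left deletions leave $[\epsilon(1-2^{1-n}),1]$. A right deletion at iteration $n$ then leaves $[\epsilon(1-2^{1-n}),\epsilon(1-2^{-n}))$, which has length $\epsilon2^{-n}$ and so lies in $E_\epsilon$. These intervals fill $[0,\epsilon)$, and hence $\mu(E_\epsilon)=\epsilon$.

The exceptional set in (4) need not be empty. With $\mathcal R_1=[0,1]$ and $c_n=\frac13$ for all $n$, the target $x^*=0$ has $L_N^{1/N}\to\frac13$.

*Counting alone gives less.*

The conclusion $\inf_N2^NL_N>0$ cannot be deduced merely from the number of intervals at each iteration. To see this, list the intervals $[j/k,(j+1)/k)$, $k\ge2$, $0\le j<k$, as $J_2,J_3,\ldots$ For each $n\ge2$, partition $[0,1)$ into $2^n-2$ equal subintervals of $J_n$ together with the components of the complement of $J_n$. This uses at most $2^n$ intervals. If $\ell_n(x)$ is the length of the one containing $x$, then

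$$
2^n\ell_n(x)=\frac{2^n}{2^n-2}\,\mu(J_n)\le2\mu(J_n)\qquad\text{for } x\in J_n .
$$

Every $x\in[0,1)$ lies in arbitrarily short intervals $J_n$, so $\inf_n2^n\ell_n(x)=0$ everywhere. The race against bisection excludes this for a search algorithm because it follows each run from one iteration to the next.
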